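# ACTIVATION CLOCKS CAN PLAY ANY GAME: SMALL-STEP SGD ON DIAGONAL LINEAR NETWORKS NEED NOT CONVERGE, EVEN ON AVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The implicit bias of stochastic gradient descent (SGD) on diagonal linear networks is usually described by a weighted $\ell_1$ penalty, with weights set by coordinatewise activation clocks. We show that these clocks can instead implement an arbitrary game. For every payoff matrix and batch size, we construct a least-squares dataset with noisy labels that does not depend on the step size $\eta$. From a bounded, balanced positive initialization, SGD on this dataset follows the replicator dynamics of the game along the set of global minimizers, on the time scale $\eta^{-3}$ as $\eta\to0$. Every polynomial differential equation arises in this way, up to a time change. In logarithmic coordinates, the comparison holds for all time at a fixed small step. A rock–paper–scissors game then gives a dataset with 48 samples and 9 features on which, for every sufficiently small step size, the iterates stay bounded and their running average almost surely fails to converge. The average returns infinitely often near each of three predictors with disjoint supports. This persists under data perturbations of size $\eta^4$, which include strongly convex problems. It also holds for the signed parametrization, with probability tending to one as the initialization vanishes.

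## 1 INTRODUCTION

A theory of implicit bias aims to replace a training algorithm by the problem that it secretly solves. Diagonal linear networks, in which a linear predictor is written as $\beta=u\odot v$, are the setting where this program has gone furthest. At small initialization and under a monotonicity condition, the running average of gradient flow recovers the Lasso path (Berthier, 2025). A stochastic flow with injected label noise solves a weighted Lasso (Pillaud-Vivien et al., 2022). When SGD converges to an interpolator, that interpolator minimizes a trajectory-dependent entropy (Even et al., 2023).

Anonymous (2026) isolates the mechanism by which sampling noise enters this picture. Each coordinate carries an *activation clock*, which accumulates its squared stochastic gradients and delays its growth. For an orthogonal sampler, the clocks become Lasso weights. For correlated designs at a fixed step, the limit is left open. The natural expectation is that averaged SGD still settles on some regularized solution, with weights that are harder to compute.

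We show that this expectation is false, however small the step. Through the fluctuations of the residual, one group of features can advance the clock of another without any effect in return. These one-way interactions can be prescribed freely. A convex least-squares problem can therefore make SGD play any matrix game, including games whose time averages never converge.

**Contributions.** The results concern constant-step SGD with minibatches drawn with replacement.

1. **Universality.** For every matrix $A$ and batch size, there is one dataset on which balanced SGD converges, as $\eta\to0$, to the replicator dynamics of $A$ (Theorem 4.1). Finite orbit segments of any polynomial vector field can be reproduced up to a time change (Corollary 4.2).
2. **Almost-sure divergence of averages.** On one fixed dataset, for every small step and every balanced positive initialization of $\ell_1$ norm at most 6, the averaged iterate almost surely oscillates forever (Theorem 5.1). It therefore converges to the minimizer of no objective, whether that objective depends on the data, the step, or the realized trajectory.
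3. **Robustness.** Divergence persists on an $\eta^4$-neighborhood of the dataset. With high probability, it also occurs from the usual small signed initialization (Theorem 6.1).

**Scope.** The datasets are engineered, and they cannot be interpolated. The oscillation runs along minimizers or near-minimizers of the training loss. It is thus a failure of solution selection, and it is visible on new inputs. We make no claim about typical data.

## 2 RELATED WORK

**Stochastic bias in diagonal networks.** Pesme et al. (2021) and Even et al. (2023) describe the selected interpolator through an effective initialization. Sanyal et al. (2026) refine the latter description at large steps, assuming convergence. García Malaxechebarría et al. (2026) derive high-dimensional limits for streaming SGD. When the loss stabilizes above zero, Andriushchenko et al. (2023) propose modelling SGD by constant label noise, which leads to a Lasso. We take the clock viewpoint from Anonymous (2026). The weak-step theorems there cover order $\log(1/\alpha)/\eta$ iterations from initialization scale $\alpha$, and do not conflict with ours.

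**Drift along minimizers.** Label noise makes SGD descend a sharpness potential along a manifold of minimizers (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). The closest precedent for our result is an example of Damian et al. (2021), analyzed by Li et al. (2022), in which a specially designed loss and noise produce rotation along such a manifold. Chaudhari & Soatto (2018) also argue that diffusion models of SGD carry circulating currents. Rotation is compatible with convergent time averages. We use a standard model with ordinary sampling noise, realize every matrix game, and prove that time averages diverge at a fixed step. By contrast, averages converge for smooth objectives that are strongly convex in the trained parameters (Dieuleveut et al., 2020).

**Game dynamics.** Attracting cycles of three competing species go back to May & Leonard (1975). Their divergent averages and the link with fictitious play are due to Gaunersdorfer & Hofbauer (1995) and Hofbauer et al. (2009); Hofbauer & Imhof (2009) treat stochastic versions. Lemma 5.2 is a quantitative form of this known mechanism. The embedding of polynomial flows in games follows Brenig (1988) and Andrade et al. (2021). Our averaging argument uses perturbed test functions (Papanicolaou et al., 1977). The new ingredients are the dataset and an estimate that stays uniform as features become exponentially small.

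## 3 SETUP AND THE MASTER GAME IDENTITY

**Model.** Given rows $(x_j,y_j)\in\mathbb R^d\times\mathbb R$, let $\mathcal L(\beta)=\frac1{2n}\sum_{j\le n}(x_j^\top\beta-y_j)^2$. At step $k$, draw $B$ rows independently and uniformly, and let $G_k$ be their average of $x(x^\top\beta_k-y)$. SGD on the factors is

$$u_{k+1}=u_k-\eta v_k\odot G_k,\qquad v_{k+1}=v_k-\eta u_k\odot G_k,\qquad \beta_k=u_k\odot v_k. \tag{3.1}$$

For a *balanced* initialization $u_0=v_0>0$, this reduces to $\beta_{k+1}=\beta_k\odot(\mathbf 1-\eta G_k)^{\odot2}$. A bar denotes the from-start average, as in $\bar\beta_k=k^{-1}\sum_{k'<k}\beta_{k'}$.

**The game dataset.** Let $A\in\mathbb R^{m\times m}$ with $m\ge2$. Subtracting a constant from a column changes no payoff difference $(Ap)_i-(Ap)_j$, so we assume $A_{jj}=0$.

Take $d=3m$ coordinates, arranged in $m$ blocks of three. The vectors

$$\chi_1=\sqrt{3/2}\,(1,-1,0),\qquad \chi_2=(1,1,-2)/\sqrt2,$$

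together with $(1,1,1)$, are orthonormal for the average $\langle\cdot\rangle$ over three coordinates. Let $\chi_{i,c}\in\mathbb R^d$ equal $\chi_c$ on block $i$ and zero elsewhere. Define nonnegative amplitudes by

$$a^2=\frac{m+1}{16m(m+B)},\qquad b_{ij}^2=\frac1{16}-\gamma A_{ij},\qquad f_i^2=\max_jR_j-R_i,$$

where $R_i=\sum_{j\ne i}b_{ij}^2$ and $\gamma^{-1}=32m(1+\max_{i,j}|A_{ij}|)$. The dataset $\mathcal D(A,B)$ consists of the following families. Each has four rows, indexed by $\sigma,\sigma'\in\{\pm1\}$.

| Family | Features $x$ | Label $y$ |
|---|---|---|
| heating $j$ | $\mathbf 1+\sigma a\chi_{j,1}$ | $1+\sigma'$ |
| probing $(i,j)$, $i\neq j$ | $\mathbf 1+\sigma a\chi_{j,1}+\sigma'b_{ij}\chi_{i,2}$ | $1$ |
| padding $i$ | $\mathbf 1+\sigma f_i\chi_{i,2}$ | $1$ |

Thus $n=4m(m+1)$. All squared amplitudes are at most $3/32$, so all features lie in $[1/2,3/2]$.

Write a uniformly drawn row as $x=\mathbf 1+\sum w_{i,c}\chi_{i,c}$ and $y=1+\zeta$. Given its family, the nonzero entries of $(w,\zeta)$ have independent uniform signs. Because of the padding, $\kappa_c=\mathbb Ew_{i,c}^2>0$ does not depend on $i$. With $Q=\mathbf 1^\top\beta$ and $D_{i,c}=\chi_{i,c}^\top\beta$,

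$$2\mathcal L(\beta)=(Q-1)^2+\sum_{i,c}\kappa_cD_{i,c}^2+\frac1{m+1}. \tag{3.2}$$

The nonnegative minimizers are the vectors $\beta^p$ equal to $p_i/3$ on block $i$, where $p$ ranges over the probability simplex.

**Slow coordinates.** For $\beta>0$, put

$$s_i=3(\beta_{i,1}\beta_{i,2}\beta_{i,3})^{1/3},\qquad S=\sum_is_i,\qquad p(\beta)=\frac sS,\qquad \Phi(\beta)=Q-1-\log S\ge0.$$

Write $p_k=p(\beta_k)$. Gradient flow conserves $p$ exactly. Under SGD it moves with the effective step

$$h=\frac{4a^2\gamma}{nmB^2}\,\eta^3. \tag{3.3}$$

**Why the clocks play a game.** The informal reason is as follows. The first-order change of $\log s_i$ is the same for all blocks, so only the clocks distinguish them. Label noise keeps the variance of $D_{j,1}$ near $\eta p_j/(mB)$, while $D_{j,2}$ is much smaller. A probing row $(i,j)$ passes the fluctuation of $D_{j,1}$ to the clock of block $i$, with weight $b_{ij}^2$. Almost nothing passes back, because $D_{i,2}$ barely fluctuates. The effect of $j$ on $i$ is therefore independent of the effect of $i$ on $j$.

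To treat all perturbations together, call an adapted positive process *admissible* if $\|\beta_0\|_1\le6$ and

$$\log\beta_{k+1}=\log\beta_k+2\log(\mathbf 1-\eta G_k)+\xi_k,\qquad \|\xi_k\|_\infty\le\eta^4. \tag{3.4}$$

Here $G_k$ is the minibatch gradient of $\mathcal D(A,B)$ at $\beta_k$, and $\xi_k$ may depend on the past and on the current minibatch.

**Proposition 3.1 (Master game identity).** *There are $c,C,\eta_0>0$, depending only on $A$ and $B$, such that the following holds for $\eta\le\eta_0$. Every admissible process satisfies $\|\beta_k\|_1\le6$ for all $k$. If $K\ge\eta^{-9/4}(1+\Phi(\beta_0))$, then with probability at least $1-Ce^{-c\eta^{5/2}K}$, simultaneously for all $k,i,j$,*

$$\Big|\log\frac{p_{k,i}}{p_{k,j}}-\log\frac{p_{0,i}}{p_{0,j}}-h\sum_{k'<k}\big\{(Ap_{k'})_i-(Ap_{k'})_j\big\}\Big|\le C\eta^{3+1/16}(K+k), \tag{3.5}$$

$$\sum_{k'<k}\|\beta_{k'}-\beta^{p_{k'}}\|_1\le C\sqrt\eta\,(K+k),\qquad \Phi(\beta_k)\le C\eta^{9/4}(K+k). \tag{3.6}$$

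*The same statement holds conditionally for the process restarted at a finite stopping time.*

No lower bound on the entries of $p_k$ is required. This uniformity is what allows an infinite horizon. The proof is in Appendix A.

## 4 SMALL STEPS: EVERY GAME OCCURS

**Theorem 4.1 (Universality).** *Fix $A$, $B$, and a balanced initialization with $\|\beta_0\|_1\le6$. Run SGD on $\mathcal D(A,B)$.*

*(i) Let $\pi$ solve the replicator equation*

$$\dot\pi_i=\pi_i\{(A\pi)_i-\pi^\top A\pi\},\qquad \pi(0)=p(\beta_0).$$

*For every $T$ there is $C_T<\infty$ such that, for all sufficiently small $\eta$, with probability at least $1-Ce^{-c/\sqrt\eta}$,*

$$\sup_{t\le T}\|p_{\lfloor t/h\rfloor}-\pi(t)\|_1+\int_0^T\|\beta_{\lfloor t/h\rfloor}-\beta^{\pi(t)}\|_1\,dt\le C_T\,\eta^{1/16}.$$

*(ii) For each fixed $\eta\le\eta_0$, almost surely, for all large $k$ and all $i$, we have $\|\bar\beta_k-\beta^{\bar p_k}\|_1\le C\sqrt\eta$ and*

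$$p_{k,i}\le\exp\Big(-hk\Big\{\max_j(A\bar p_k)_j-(A\bar p_k)_i-C\eta^{1/16}\Big\}\Big).$$

Part (ii) says that $p_k$ concentrates on approximate best replies to its own past average. In other words, averaged SGD performs approximate fictitious play.

For zero-sum rock–paper–scissors, the interior orbits in (i) are periodic. Hence no function decreases strictly along them. Far more complicated motion is also possible.

**Corollary 4.2 (Polynomial flows).** *Fix a polynomial vector field $F$ on $\mathbb R^r$ and a batch size. There is a game dataset, with distinguished blocks $0,1,\dots,r$, that has the following property. For every solution $z:[0,T]\to(0,\infty)^r$ of $\dot z=F(z)$, there are a balanced initialization and an increasing time change $\vartheta$ such that, as $\eta\to0$,*

$$\max_{1\le i\le r}\ \sup_{t\le T}\Big|\frac{s_i}{s_0}\big(\beta_{\lfloor\vartheta(t)/h\rfloor}\big)-z_i(t)\Big|\xrightarrow{\ \mathbb P\ }0.$$

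For bounded orbits, positivity only requires a translation. For example, a single least-squares dataset makes SGD reproduce arbitrarily long orbit segments of the Lorenz attractor. Both proofs are in Appendix B.1.

## 5 FIXED STEPS: AVERAGES THAT NEVER CONVERGE

Take $m=3$, with indices modulo 3, and

$$A_{ii}=0,\qquad A_{i+1,i}=1,\qquad A_{i-1,i}=-M. \tag{5.1}$$

The predictors $\beta^{e_1},\beta^{e_2},\beta^{e_3}\in\mathbb R^9$ have unit $\ell_1$ norm and disjoint supports.

**Theorem 5.1 (Almost-sure divergence of the averaged iterate).** *For every $\delta>0$ and batch size $B$, there are $M$ and $\eta_1>0$ with the following property. Let $\eta\le\eta_1$. Run SGD on any dataset whose entries are within $\eta^4$ of those of $\mathcal D(A,B)$, which has $n=48$ and $d=9$. Start from any balanced initialization with $\|\beta_0\|_1\le6$. Then $\|\beta_k\|_1\le6$ for all $k$, and almost surely*

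$$\liminf_{k\to\infty}\|\bar\beta_k-\beta^{e_i}\|_1\le\delta\qquad\text{for each } i=1,2,3. \tag{5.2}$$

For $\delta<1$, neither the average nor the empirical distribution of the iterates converges. Almost every dataset in the neighborhood has full column rank. Its loss is then strongly convex in $\beta$, and every weighted Lasso has a unique solution. Averaged SGD converges to none of these solutions.

The deterministic part of the argument is the next lemma. Write $\operatorname{osc}Z=\max_iZ_i-\min_iZ_i$.

**Lemma 5.2 (Robust cycling).** *Let $A$ be as in (5.1), with $M\ge100$. Put $\theta=1/(32M)$ and $\Gamma_0=2\theta^{-1}\log(1/\theta)$. Let $p(t)$ be a measurable path in the simplex, and let $Z(t)=Z(0)+\int_0^tAp$. Suppose that $\operatorname{osc}Z(0)\ge\Gamma_0$ and that, for all $i$ and $t$,*

$$p_i(t)\le\exp\Big\{Z_i(t)-\max_jZ_j(t)+\frac{\theta(1+t)}{50M}\Big\}. \tag{5.3}$$

*Then $\limsup_{t\to\infty}t^{-1}\int_0^tp_i\ge1-51/M$ for each $i$.*

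The blocks take turns in carrying the predictor, and each turn lasts much longer than all earlier turns together. Sampling noise eventually brings every trajectory into this regime. Proofs are in Appendices B.2 and B.3.

## 6 SIGNED PRODUCT FACTORS

The balanced slice is not essential. The usual small initialization starts from the zero predictor and allows both signs.

**Theorem 6.1 (Divergence from vanishing signed initialization).** *In the setting of Theorem 5.1, after decreasing $\eta_1$, fix $\eta\le\eta_1$ and a dataset in the stated neighborhood. Initialize (3.1) at $u_0=2\sqrt\alpha\,\mathbf 1$ and $v_0=0$. With probability tending to one as $\alpha\downarrow0$, the iterates remain bounded for all time and (5.2) holds.*

The proof, in Appendix C, shows that the negative channels never become visible.

## 7 DISCUSSION AND LIMITATIONS

All minimizers of a least-squares loss have the same residuals. To leading order, the clocks therefore run at constant rates along the minimizers and act as fixed $\ell_1$ weights. At the next order they respond to fluctuations, and this response can be any linear function of the block masses. Any theorem asserting convergence of averaged SGD on all datasets in a class must exclude this mechanism.

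Our examples rely on a tie between the leading-order rates and on label noise concentrated on some rows. The neighborhood in Theorem 5.1 shrinks with $\eta$, the motion is slow, and the exponent $1/16$ has not been optimized. We do not know how often one-way clock interactions dominate for random high-dimensional designs. We also leave sampling without replacement open.

## REPRODUCIBILITY STATEMENT

The datasets are specified in Section 3, and all proofs appear in Appendices A–C. No claim rests on numerical experiments.

## AI USE STATEMENT

This manuscript, including its proofs, was produced by an AI system.

## A PROOF OF THE MASTER GAME IDENTITY

Throughout, $\eta$ is sufficiently small. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $A$ and $B$. We write $\Delta$ for a one-step increment and $\mathbb E$ for expectation given the past.

We use one concentration bound, which follows from Hoeffding's lemma and Ville's inequality. If a martingale $N$ starts at zero and has increments bounded by $b$, then for $x,y>0$,

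$$\mathbb P\{\exists k:\ |N_k|\ge x+yk\}\le2e^{-2xy/b^2}. \tag{A.1}$$

### A.1 Boundedness and block geometry

If $Q\le6$, every row has residual in $[-2,9]$, so $-3\le G\le14$ coordinatewise. If also $Q\ge5$, every residual is at least $1/2$. Then $G\ge1/4$, and each coordinate is multiplied by at most $(1-\eta/4)^2e^{\eta^4}\le1$. If $Q<5$, the next value of $Q$ is at most $5(1+3\eta)^2e^{\eta^4}\le6$. Hence $Q\le6$ at all times.

Let $Q_i$ be the sum of $\beta$ over block $i$. Define $\rho_i\in\mathbb R^2$ by $\rho_{i,c}=\langle\chi_c\log\beta_{i,\cdot}\rangle$, and set

$$\varphi(\rho)=\log\langle e^{\rho_1\chi_1+\rho_2\chi_2}\rangle.$$

On block $i$ we have $\beta=(s_i/3)e^{\rho_{i,1}\chi_1+\rho_{i,2}\chi_2}$. Therefore

$$Q_i=s_ie^{\varphi(\rho_i)},\qquad D_i=(D_{i,1},D_{i,2})=Q_i\nabla\varphi(\rho_i).$$

The function $\varphi$ is strictly convex, with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=I$. Its derivatives of each positive order are bounded, since they are cumulants of bounded variables. With $\omega_i=\min(|\rho_i|,1)$, it follows that

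$$|D_i|\asymp Q_i\omega_i,\qquad 1-e^{-\varphi(\rho_i)}\asymp\omega_i^2,\qquad \nabla^2\varphi(\rho_i)=I+O(\omega_i). \tag{A.2}$$

Measure the distance to the minimizers by $\nu^2=(Q-1)^2+\sum_i|D_i|^2$, which is bounded. By (A.2), $0\le Q_i-s_i\lesssim|D_i|$. Hence $|S-1|\lesssim\nu$, and

$$\|\beta-\beta^p\|_1+\max_i|Q_i/Q-p_i|\lesssim\nu. \tag{A.3}$$

We also have

$$\nu^2\lesssim\min(\Phi,1)\lesssim\nu. \tag{A.4}$$

For the lower bound, write $\Phi=(Q-1-\log Q)+\log(Q/S)$. The first term is $\gtrsim(Q-1)^2$. The second is at least $\sum_i(Q_i-s_i)/Q\gtrsim\sum_i|D_i|^2$. The upper bound follows from $Q,S=1+O(\nu)$ when $\nu$ is small, and is trivial otherwise.

### A.2 One-step expansions

A row has residual $r=Q-1+\sum w_{i,c}D_{i,c}-\zeta$. Write $G=G_0\mathbf 1+\sum G_{i,c}\chi_{i,c}$, where $G_0$ and $G_{i,c}$ are the minibatch averages of $r$ and $rw_{i,c}$. Put $G_i=(G_{i,1},G_{i,2})$ and $w_i=(w_{i,1},w_{i,2})$. Expanding (3.4) gives

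$$\Delta\log s_i=-2\eta G_0-\eta^2(G_0^2+|G_i|^2)-\tfrac23\eta^3\langle G^3\rangle_i+O(\eta^4), \tag{A.5}$$

$$\Delta\rho_i=-2\eta G_i+O(\eta^2),\qquad \Delta Q_i=-2\eta(G_0Q_i+G_i\cdot D_i)+O(\eta^2Q_i), \tag{A.6}$$

where $\langle\cdot\rangle_i$ is the average over block $i$.

We have $\kappa_1=4ma^2/n$ and $\mathbb E[\zeta^2w_{i,1}^2]=4a^2/n$, while $\zeta w_{i,2}=w_{i,1}w_{i,2}=0$. Independence of the signs therefore gives

$$\mathbb EG_0=Q-1,\qquad \mathbb EG_{i,c}=\kappa_cD_{i,c},\qquad \mathbb E[G_{i,c}G_{i,c'}]=\mathbf 1_{\{c=c'\}}\kappa_c\tau_c+O(\nu), \tag{A.7}$$

with $\tau_1=1/(mB)$ and $\tau_2=0$. For the clock we need the exact second moment,

$$\mathbb E|G_i|^2=\frac1B\Big\{\frac{4a^2}n+(\kappa_1+\kappa_2)(Q-1)^2\Big\}+\sum_{j,c}\Lambda^c_{ij}D_{j,c}^2,$$

$$\Lambda^c_{ij}=\frac1B\,\mathbb E\big[|w_i|^2w_{j,c}^2\big]+\mathbf 1_{\{i=j\}}\Big(1-\frac1B\Big)\kappa_c^2.$$

For $i\ne j$, only the probing family $(i,j)$ contributes to $\Lambda^1_{ij}$, which equals $4a^2b_{ij}^2/(nB)$. For $i=j$, the choice of $a$ gives

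$$\Lambda^1_{jj}=\frac{4a^2}{nB}\,ma^2\Big(1+\frac{B-1}{m+1}\Big)=\frac{4a^2}{16nB}.$$

Thus, for all $i,j$,

$$\Lambda^1_{ij}=\frac{4a^2}{nB}\Big(\frac1{16}-\gamma A_{ij}\Big). \tag{A.8}$$

Up to $O(\nu)$, the vector $G$ is the minibatch average of $-\zeta x$, whose law is symmetric. Hence $\mathbb E\langle G^3\rangle_i=O(\nu)$. For $Y_{ij}=\log(s_i/s_j)=\log(p_i/p_j)$, equation (A.5) now yields $|\Delta Y_{ij}|\lesssim\eta^2$ and

$$\mathbb E\Delta Y_{ij}=-\eta^2\sum_{l,c}(\Lambda^c_{il}-\Lambda^c_{jl})D_{l,c}^2+O(\eta^3\nu+\eta^4). \tag{A.9}$$

It remains to replace $D_{l,c}^2$ by $\eta\tau_cp_l$ in time averages.

### A.3 Correctors

Equations (A.5) and (A.6) give

$$\Delta\Phi=-2\eta\Big\{G_0(Q-1)+\sum_iG_i\cdot D_i\Big\}+O(\eta^2). \tag{A.10}$$

Hence $|\Delta\Phi|\lesssim\eta\nu+\eta^2$, and (A.7) gives

$$\mathbb E\Delta\Phi\le-c\eta\nu^2+C\eta^2. \tag{A.11}$$

Let $\Psi=\int_0^\Phi\min(x,1)\,dx$. The integrand is 1-Lipschitz, so $\Delta\Psi\le\min(\Phi,1)\Delta\Phi+(\Delta\Phi)^2/2$. By (A.4) and (A.11),

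$$\mathbb E\Delta\Psi\le-c\eta\nu^4+C\eta^2\nu+C\eta^4. \tag{A.12}$$

The remaining correctors come from one formula. Put $\mathcal E=\nu^3+\eta\nu+\eta^2$.

**Lemma A.1 (Block corrector).** *Fix a bounded function $\psi:\mathbb R^2\to\mathbb R$ with bounded derivatives up to order three, $\psi(0)=0$ and $\nabla\psi(0)=0$. Let $\mu=Q_i/Q$ and $W=\mu\psi(\rho_i)$. Then $|\Delta W|\lesssim\eta$ and*

$$\mathbb E\Delta W=-\frac{2\eta}Q\sum_c\kappa_cD_{i,c}\big\{Q_i\partial_c\psi(\rho_i)+\psi(\rho_i)D_{i,c}\big\}+2\eta^2\mu\sum_c\kappa_c\tau_c\,\partial_c^2\psi(0)+O(\eta\mathcal E).$$

*Proof.* The function $W$ is Lipschitz in $\log\beta$, which gives the increment bound. If $Q<1/2$, then $\nu\ge1/2$ and every term is $O(\eta)=O(\eta\nu^3)$.

Suppose $Q\ge1/2$. Then $\mu\omega_i\lesssim\nu$ by (A.2). Moreover,

$$|\psi(\rho_i)|+|\nabla\psi(\rho_i)|+|\nabla^2\psi(\rho_i)-\nabla^2\psi(0)|\lesssim\omega_i.$$

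Write $\Delta W=\mu\Delta\psi+\psi\Delta\mu+\Delta\mu\,\Delta\psi$. For the first term, Taylor's formula with (A.6) and (A.7) gives

$$\mu\,\mathbb E\Delta\psi=-2\eta\mu\sum_c\kappa_cD_{i,c}\partial_c\psi(\rho_i)+2\eta^2\mu\sum_c\kappa_c\tau_c\partial_c^2\psi(0)+O(\eta^2\nu+\eta^3).$$

For the second, $G_0$ cancels in the ratio $Q_i/Q$, leaving

$$\Delta\mu=-\frac{2\eta}Q\Big\{G_i\cdot D_i-\mu\sum_jG_j\cdot D_j\Big\}+O(\eta^2\mu).$$

Since $\mu|\psi|\lesssim\nu$,

$$\psi\,\mathbb E\Delta\mu=-\frac{2\eta}Q\,\psi\sum_c\kappa_cD_{i,c}^2+O(\eta\nu^3+\eta^2\nu).$$

Finally, $|\Delta\mu\,\Delta\psi|\lesssim\eta\mu(\eta\omega_i+\eta^2)\lesssim\eta^2\nu+\eta^3$. Adding the three terms proves the formula. □

First take $\psi=(1-e^{-\varphi})^2$, and call the corrector $W_{i,0}$. The Hessian of $\psi$ vanishes at zero, and the expression in braces equals $(1-e^{-2\varphi})D_{i,c}$. By (A.2),

$$\mathbb E\Delta W_{i,0}\le-c\eta\,\omega_i^2|D_i|^2+C\eta\mathcal E. \tag{A.13}$$

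Next take $\psi=(\partial_c\varphi)^2$, and call the corrector $W_{i,c}$. Here $\psi\lesssim\omega_i^2$, and

$$\partial_{c'}^2\psi(0)=2\cdot\mathbf 1_{\{c=c'\}},\qquad Q_i\partial_{c'}\psi(\rho_i)=2D_{i,c}\mathbf 1_{\{c=c'\}}+O(\omega_i|D_i|).$$

We have $\mu=p_i+O(\nu)$ by (A.3). We also have $|D_i|^2/Q=|D_i|^2+O(\nu^3)$; when $Q<1/2$, this uses $|D_i|\lesssim Q$. Therefore

$$\mathbb E\Delta W_{i,c}=-4\eta\kappa_c\big(D_{i,c}^2-\eta\tau_cp_i\big)+O\big(\eta\,\omega_i|D_i|^2+\eta\mathcal E\big). \tag{A.14}$$

### A.4 Summation over an infinite horizon

*Proof of Proposition 3.1.* Each of the finitely many functions

$$\Phi,\qquad \Psi,\qquad W_{i,0},\ W_{i,1},\ W_{i,2},\qquad Y_{ij}/\eta$$

has increments $O(\eta)$. By (A.1), with probability at least $1-Ce^{-c\eta^{5/2}K}$, all their martingale parts are bounded by $\eta^{9/4}(K+k)$ for every $k$. Work on this event, fix $k$, and write

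$$[F]=\frac1{K+k}\sum_{k'<k}F(\beta_{k'}).$$

The functions $\Phi$ and $\Psi$ are nonnegative and start below $\eta^{9/4}K$. The correctors $W$ are bounded, and $\eta^{9/4}K\ge1$. Consequently, when we sum one of (A.11)–(A.14) and divide by $\eta(K+k)$, the endpoint and martingale terms cost $O(\eta^{5/4})$.

We use the four relations in order. In the first three lines, the second estimate follows by Cauchy–Schwarz:

$$\begin{aligned}
&\text{(A.11):}&&[\nu^2]\lesssim\eta,&&[\nu]\lesssim\eta^{1/2};\\
&\text{(A.12):}&&[\nu^4]\lesssim\eta^{5/4},&&[\mathcal E]\lesssim\eta^{9/8};\\
&\text{(A.13):}&&[\omega_i^2|D_i|^2]\lesssim\eta^{9/8},&&[\omega_i|D_i|^2]\lesssim\eta^{17/16};\\
&\text{(A.14):}&&\big|[D_{i,c}^2-\eta\tau_cp_i]\big|\lesssim\eta^{17/16}.
\end{aligned} \tag{A.15}$$

Now sum (A.9) and replace $D_{l,c}^2$ by $\eta\tau_cp_l$. By (A.8) and (3.3), the resulting summand is exactly $h\{(Ap)_i-(Ap)_j\}$. The replacement, the remainder in (A.9), and the martingale part cost respectively

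$$O(\eta^{49/16})(K+k),\qquad O(\eta^{7/2})(K+k),\qquad O(\eta^{13/4})(K+k).$$

This proves (3.5).

The first bound in (3.6) follows from (A.3) and (A.15). Summing (A.12) also gives $\Psi(\beta_k)\lesssim\eta^{9/4}(K+k)$, and $\Phi\le\Psi+1/2$ then gives the second. All estimates were conditional on the past, so they apply after a stopping time. □

Letting $K\to\infty$ shows that, almost surely, (3.5), (3.6) and (A.15) hold for some finite random $K$.

## B PROOFS OF UNIVERSALITY AND DIVERGENCE

### B.1 The small-step limit

*Proof of Theorem 4.1.* For small $\eta$ we may take $K=\eta^{-3}$. Put $p(t)=p_{\lfloor t/h\rfloor}$. Since $h\asymp\eta^3$, equation (3.5) says that, modulo multiples of $\mathbf 1$,

$$\log p(t)=\log p(0)+\int_0^tAp+O\big(\eta^{1/16}(1+t)\big). \tag{B.1}$$

The replicator solution satisfies the same equation without error. The softmax map is Lipschitz and ignores multiples of $\mathbf 1$, so Gronwall's inequality gives the supremum bound in (i). The integral bound follows from (3.6).

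For (ii), use the almost surely finite $K$ and take $k$ large. The first claim follows from (3.6). The second follows from (3.5) and $p_{k,i}\le p_{k,i}/p_{k,j}$, with $j$ maximizing $(A\bar p_k)_j$. □

*Proof of Corollary 4.2.* Write $F_i(z)/z_i=\sum_lP_{il}U_l(z)$, where the $U_l(z)=\prod_iz_i^{n_{li}}$ are finitely many monomials with integer exponents. Include $U_0=1$ and $U_i=z_i$ for $1\le i\le r$.

Put $A_{jl}=\sum_in_{ji}P_{il}$. Along a solution, $\frac d{dt}\log U_j=(AU)_j$. Hence $\pi=U/\sum_lU_l$ solves the replicator equation of $A$ in the time

$$\vartheta(t)=\int_0^t\sum_lU_l(z(t'))\,dt',$$

and $z_i=\pi_i/\pi_0$. Apply Theorem 4.1(i) with $\beta_0=\beta^{\pi(0)}$. The conclusion follows because $\pi_0$ is bounded below on the compact time interval. □

### B.2 Robust cycling

*Proof of Lemma 5.2.* We have $\dot Z_i=p_{i-1}-Mp_{i+1}$. We construct successive phases. Each starts at a time $t_0$ with

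$$\Gamma:=\operatorname{osc}Z(t_0)\ge\Gamma_0,\qquad t_0\le24\Gamma/M. \tag{B.2}$$

The first phase starts at zero. For $t\le20M\Gamma$, the last term in the exponent of (5.3) is at most $\theta\Gamma/2$. Thus

$$Z_i(t)\le\max_jZ_j(t)-\theta\Gamma\quad\Longrightarrow\quad p_i(t)\le\theta. \tag{B.3}$$

We argue within this time window and show that the phase ends inside it.

Relabel cyclically so that $Z_3(t_0)$ is minimal. Put

$$\lambda=Z_1-Z_2,\qquad g=\max(Z_1,Z_2)-Z_3.$$

Then $g(t_0)=\Gamma$ and $|\dot g|\le M+1$. As long as $g\ge\theta\Gamma$, (B.3) gives $p_3\le\theta$, and so

$$\dot\lambda=(M+1)p_3-p_1-Mp_2\le-\tfrac12. \tag{B.4}$$

*Block 2 takes the lead.* Let $t_1\ge t_0$ be the first time at which $\lambda\le-\theta\Gamma$. While $\lambda\ge\theta\Gamma$, we also have $p_2\le\theta$, so

$$\dot g=Mp_1-(M+1)p_2+p_3>0.$$

By (B.4), crossing the band $|\lambda|\le\theta\Gamma$ takes time at most $4\theta\Gamma$. During the crossing, $g$ falls by at most $\Gamma/4$. Hence $g\ge3\Gamma/4$ on $[t_0,t_1]$, and

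$$t_1-t_0\le2\{\lambda(t_0)+\theta\Gamma\}_+\le4\Gamma,\qquad g(t_1)\le(4M+5)\Gamma. \tag{B.5}$$

*Block 2 dominates.* Let $t_2$ be the first later time at which $g=\theta\Gamma$. On $[t_1,t_2]$, (B.3) and (B.4) give $p_1,p_3\le\theta$. Therefore

$$\dot g=(M+1)p_1-p_2-Mp_3\in[-\tfrac54,-\tfrac34],\qquad \dot\lambda\le-\tfrac34M.$$

The length $\ell=t_2-t_1$ thus satisfies $\Gamma/2\le\ell\le12M\Gamma$. In particular $t_2<20M\Gamma$, so the phase ends inside the window.

*The next phase.* At $t_2$, the largest entry is $Z_2$ and the smallest is $Z_1$. The new oscillation satisfies

$$\Gamma'=-\lambda(t_2)\ge\tfrac34M\ell\ge2\Gamma.$$

Also,

$$t_2\le t_0+9\ell\le\frac{24\Gamma+12\Gamma'}M\le\frac{24\Gamma'}M.$$

So (B.2) holds at $t_2$, with the labels shifted by one. The new initial value of $\lambda$ is $Z_2-Z_3=\theta\Gamma\le\theta\Gamma'$.

In every phase after the first, (B.5) therefore gives $t_1\le t_0+4\theta\Gamma\le25\Gamma/M\le50\ell/M$. It follows that

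$$\frac1{t_2}\int_0^{t_2}p_2\ge\frac{1-2\theta}{1+50/M}\ge1-\frac{51}M.$$

The dominant block rotates through all three labels, and the phase lengths tend to infinity. □

### B.3 Almost-sure entry into the cycle

*Proof of Theorem 5.1.* While $Q\le6$, perturbing the data by $\eta^4$ changes each logarithmic increment by $O(\eta^5)$. By induction and Section A.1, perturbed SGD is admissible and bounded. We prove (5.2), with $\delta/2$ in place of $\delta$, for every admissible process.

Choose $M\ge\max(100,408/\delta)$. Let $\mathcal C$ be the event that $\limsup_k\bar p_{k,i}\ge1-51/M$ for all $i$. This event is unchanged if finitely many initial iterates are discarded.

*Cycling from separated states.* Let $C_*$ be any constant independent of $\eta$. Suppose that at a stopping time

$$\operatorname{osc}(\log s)\ge\Gamma_0,\qquad \Phi\le C_*. \tag{B.6}$$

Restart Proposition 3.1 there with $K=\eta^{-3}$. For small $\eta$, with conditional probability at least $1/2$, equation (B.1) holds for all $t$. It implies (5.3) with $Z(0)=\log s$. By Lemma 5.2, $\mathcal C$ has conditional probability at least $1/2$.

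*Reaching separated states.* Consider the two heating rows of block 1 with $\sigma=1$. Their residuals are $z\pm1$, where $z=Q-1+aD_{1,1}$. For each row, consider the minibatch made of $B$ copies of it. Average (A.10) and (A.5) over these two minibatches, taking $\xi=0$:

$$\operatorname{avg}\Delta\Phi=-2\eta z^2+O(\eta^2)\le C_1\eta^2,$$

$$\operatorname{avg}\Delta Y_{12}=-\eta^2a^2(z^2+1)+O(\eta^3)\le-\tfrac12a^2\eta^2.$$

Put $C_2=2(C_1+2)/a^2$ and $V=\Phi+C_2Y_{12}$. From any state, one of the two minibatches lowers $V$ by at least $2\eta^2$ when $\xi=0$. It therefore lowers $V$ by at least $\eta^2$ for every allowed $\xi$.

Start from a state with $\Phi\le1$ and $\operatorname{osc}(\log s)<\Gamma_0$, so that $V\le1+C_2\Gamma_0$. As long as the oscillation stays below $\Gamma_0$, we have $V\ge-C_2\Gamma_0$. If the lowering minibatch is drawn at every step, the oscillation thus reaches $\Gamma_0$ within

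$$N=\lceil(1+2C_2\Gamma_0)/\eta^2\rceil+1$$

steps. At that time it is at most $\Gamma_0+1$, so $\Phi\le C_*:=1+C_2(2\Gamma_0+1)$. Hence every state with $\Phi\le1$ leads to (B.6) with conditional probability at least $n^{-BN}$.

*Conclusion.* By the almost-sure form of (A.15) and by (A.4), we have $\Phi(\beta_k)\le1$ infinitely often when $\eta$ is small. At each such time, the conditional probability of $\mathcal C$ is at least $n^{-BN}/2$. By Lévy's zero–one law, these conditional probabilities converge to $\mathbf 1_{\mathcal C}$. Thus $\mathbb P(\mathcal C)=1$.

Combining this with (3.6) gives, almost surely and for each $i$,

$$\liminf_k\|\bar\beta_k-\beta^{e_i}\|_1\le\frac{102}M+C\sqrt\eta\le\frac\delta2.\qquad\square$$

## C PROOF FOR THE SIGNED PARAMETRIZATION

*Proof of Theorem 6.1.* We use the two-channel form of Even et al. (2023) and Anonymous (2026). With $q^\pm=((u\pm v)/2)^{\odot2}$,

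$$\beta_k=q_k^+-q_k^-,\qquad q_{k+1}^\pm=q_k^\pm\odot(\mathbf 1\mp\eta\widehat G_k)^{\odot2},\qquad q_0^\pm=\alpha\mathbf 1,$$

where $\widehat G_k$ is the actual minibatch gradient.

Let $k_*$ be the first time at which $\|q_k^-\|_1>\eta^4$. Define $\widetilde\beta_k=q_k^+$ for $k\le k_*$, and continue it afterwards by balanced SGD. Before $k_*$, the vector $\widehat G_k$ differs by $O(\eta^4)$ from the minibatch gradient of $\mathcal D(A,B)$ at $q_k^+$. Hence $\widetilde\beta$ is admissible, and Appendix B.3 applies to it. On $\{k_*=\infty\}$, we have $\|\beta_k-\widetilde\beta_k\|_1\le\eta^4$ for all $k$. It therefore suffices to show that $\mathbb P(k_*<\infty)\to0$.

Put $L=\log(1/\alpha)$. We choose a small constant $\varepsilon>0$, then take $\eta$ small, and finally let $L\to\infty$. Vector inequalities are coordinatewise.

*Initial growth.* Let $k_1=\lfloor(1-\varepsilon)L/(2\eta)\rfloor$. The game dataset satisfies $\mathbb E[xy]=\mathbf 1$. While all channels are below $\alpha^{\varepsilon/4}$, the increments of $\log q^\pm$ therefore have size $O(\eta)$ and conditional mean $\pm2\eta+O(\eta^2)$.

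Apply (A.1) to the process stopped at that level, with $x=\varepsilon L/8$ and $y=\varepsilon\eta/4$. With probability tending to one,

$$|\log q_k^\pm+L\mp2\eta k|\le\varepsilon L/2\qquad(k\le k_1).$$

These bounds keep all channels below $\alpha^{\varepsilon/2}$, so the stopping does not occur. In particular, $k_*>k_1$ and $-2\varepsilon L\le\log q^+_{k_1}\le0$.

*All later times.* Count $k$ from $k_1$, and apply Proposition 3.1 with $K=4\varepsilon L\eta^{-9/4}$. With probability tending to one, (3.5) and (3.6) give, for all $k$,

$$\Phi(\widetilde\beta_k)+\operatorname{osc}\log s(\widetilde\beta_k)\le C(\varepsilon L+\eta^{9/4}k).$$

We have $-\log s_i\le\Phi+\operatorname{osc}(\log s)+C$. Each block has product $(s_i/3)^3$, and all coordinates are at most 6. Hence

$$-\log\widetilde\beta_k\le C(1+\varepsilon L+\eta^{9/4}k). \tag{C.1}$$

Before $k_*$, each coordinate of $\widehat G_k$ is bounded, and its conditional second moment is at least

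$$\frac1{4B(m+1)}-O(\eta^4)\ge c.$$

This uses $x\ge1/2$ and (3.2). By (A.1), with probability tending to one, $\sum_{k'<k}\widehat G_{k'}^{\odot2}\ge ck/2-L$ at all times up to $k_*$.

The product $q^+\odot q^-$ starts at $\alpha^2\mathbf 1$ and is multiplied by $(\mathbf 1-\eta^2\widehat G^{\odot2})^{\odot2}$ at each step. Up to $k_*$, we therefore have

$$\log q_k^++\log q_k^-\le-2L-c\eta^2k+2\eta^2L.$$

Adding (C.1) yields

$$\log q_k^-\le-(2-C\varepsilon-2\eta^2)L-(c\eta^2-C\eta^{9/4})k+C\le-L.$$

Thus $\|q_k^-\|_1\le9\alpha\le\eta^4$ up to and including time $k_*$. This forces $k_*=\infty$ on an event whose probability tends to one. □
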